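# One Sensor per Step Suffices: Priority Try-Once-Discard State Estimation for Lipschitz Markovian Jumping Neural Networks with Partially Known Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a nonlinear Markovian jumping system can be estimated if, at each step, one sensor transmits its current sample and all other samples are discarded. The system is globally Lipschitz, its modes and delays are known online, and every sensor hears the transmitted packets. Suppose that some estimator reading all sensors converges exponentially in the mean square, robustly to process disturbances and additive measurement noise, for every admissible transition matrix. We prove that a try-once-discard protocol with suitable priorities then admits such an estimator too, with an arbitrarily small loss of rate and a finite, possibly much larger, $L_2$-$L_\infty$ gain. The converse also holds. Neither stability of the plant nor faster sampling is needed. The usual priorities are insufficient: for an explicit ReLU network with eight neurons and two sensors, Round-Robin, measurement-independent random scheduling and every weighted try-once-discard protocol fail with every estimator. The general construction is an existence proof and is not claimed to be computationally efficient.

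## 1 Introduction

Markovian jumping neural networks (MJNNs) model recurrent networks whose parameters switch at random. Often only some transition probabilities are known [11, 12], so an estimator must work for a family of Markov chains. Its usual tasks are to converge in the mean square and to keep the peak error small relative to the disturbance energy.

When the sensors share a channel, a protocol selects the one that transmits. The try-once-discard protocol of Walsh, Ye and Bushnell [2] selects the sensor whose sample has changed most since its last transmission. Its weighted version (WTOD) and the Round-Robin protocol are standard in networked estimation [6, 7]. Zou and Chen [1] gave sufficient matrix inequalities for $L_2$-$L_\infty$ estimation of delayed MJNNs under WTOD. Their conditions stabilize an augmented state that contains the neuron state, so they apply only to networks that are already stable. This leaves a basic question: for which networks can a protocol and an estimator be found at all?

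For linear time-invariant plants the answer is known. Asghar, Jawaid and Smith [8] showed that detectability with all sensors suffices for a schedule with bounded error; see also [9], and [5] for observer–protocol design. For nonlinear plants, the emulation theory of [3, 4] preserves a given design when transmissions are sufficiently frequent. Priorities based on the value of information were studied for linear Gaussian models in [10]. We know of no necessary and sufficient condition for nonlinear plants at a fixed sampling rate, even with a single mode.

The contributions are as follows.

1. For globally Lipschitz systems with known modes and delays on a broadcast channel, robust mean-square estimation is possible under some priority protocol exactly when it is possible with all sensors. The infimal convergence rates are equal (Theorem 1).
2. Consequently, matrix inequalities that contain no protocol variables, and do not require a stable network, guarantee that a protocol and an estimator exist (Corollary 1).
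3. The equivalence fails for quasi-convex priorities, which include WTOD with arbitrary adaptive weights and reference values (Theorem 2).

The proof borrows several ideas. Charging wrong predictions to a shrinking set of candidates comes from the halving algorithm [13]. Weighted sums of entropies over scales occur in [14, 15], zooming in [16], and shifted grids in [17]. The new step is a priority rule under which the information delivered by the winning sensor pays for everything that the other sensors discard.

**Notations.** $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. Logarithms have base 2. $H$ and $I(\cdot\,;\cdot)$ denote entropy and mutual information. A random element is *simple* if it takes finitely many values. $\mathbb E$ is expectation over the Markov chain, and $\mathsf E$ is expectation over auxiliary simple random elements.

## 2 Model Description and Lemmas

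### 2.1 The MJNNs

Consider the network
$$
\begin{aligned}
x(k+1)&=A(r_k)x(k)+B(r_k)f(x(k))+C(r_k)f(x(k-\tau(k)))+D(r_k)w(k),\\
y(k)&=E(r_k)x(k)+v(k),\qquad z(k)=M(r_k)x(k).
\end{aligned}\tag{1}
$$
The activation $f$ is globally Lipschitz, and the known delay satisfies $1\le\tau_1\le\tau(k)\le\tau_2$. We write $A_i=A(i)$, and similarly for the other matrices.

The mode $r_k$ is a Markov chain on $S=\{1,\dots,N\}$. Its transition probability $\pi_{ij}$ is known for $j\in S^i_{\mathcal K}$ and unknown for $j\in S^i_{\mathcal{UK}}$. Let $\mathcal P\ne\varnothing$ be the set of stochastic matrices with the known entries.

Stacking $x(k),\dots,x(k-\tau_2)$ turns (1) into a special case of
$$
x(k+1)=F(r_k,u(k),x(k),w(k)),\qquad y(k)=h(r_k,x(k))+v(k).\tag{2}
$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$, and $u(k)$ is a known signal, such as the delay or a control input. Put $W=(w,v)$.

**Assumption 1.** $F$ is globally Lipschitz in $(x,w)$ and $h$ is globally Lipschitz in $x$, uniformly in their other arguments.

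A *scenario* consists of a matrix in $\mathcal P$, an initial mode, an initial state, an initial estimate $\hat x(0)$, and signals $u,W$. The signals are *nonanticipative*: their values at time $k$ are functions of $r_0,\dots,r_k$. Deterministic signals are included, and all expectations $\mathbb E$ are finite sums. Conditioning on $\mathcal F_k=\sigma(r_0,\dots,r_k)$ gives a scenario that starts at time $k$.

### 2.2 The Protocol

The output is divided among $\mathfrak M$ sensors, $y=(y_1,\dots,y_{\mathfrak M})$. At time $k$, the channel carries only the packet $(o(k),y_{o(k)}(k))$.

The *public record* at time $k$ consists of $\hat x(0)$, the modes up to time $k$, and the inputs and packets before time $k$. It is available to all sensors. A *priority protocol* determines functions $\chi_{k,m}$ from this record and selects
$$
o(k)=\arg\max_{1\le m\le\mathfrak M}\chi_{k,m}(y_m(k)),\tag{3}
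$$
with ties resolved in favor of the smallest index. No sensor uses a discarded sample later, and the estimator is not told the losing priorities.

WTOD is the case $\chi_{k,m}(a)=\|a-\bar y_m\|^2_{Q_m}$, where $\bar y_m$ is the last value sent by sensor $m$. Round-Robin is obtained with priorities that do not depend on $a$.

### 2.3 The State Estimator

A *protocol-based estimator* computes $\hat x(k)$ from $\hat x(0)$ and the modes, inputs and packets before time $k$. A *full-information estimator* receives the entire vectors $y(j)$, $j<k$, in place of the packets.

Let $e=x-\hat x$. The objective is that, for some $\beta_k\to0$ and $\gamma<\infty$, every scenario satisfies
$$
\mathbb E|e(k)|^2\le\beta_k|e(0)|^2+\gamma^2\sum_{j<k}\mathbb E|W(j)|^2\qquad(k\ge0).\tag{4}
$$
This gives mean-square convergence when $W=0$. When $e(0)=0$, it gives a finite $L_2$-$L_\infty$ gain from $W$ to the error in $z$.

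An estimator has *rate* $\lambda\in(0,1)$ if, for some $c_0$, every scenario satisfies
$$
\mathbb E|e(k)|^2\le c_0\lambda^{2k}|e(0)|^2+c_0\sum_{j<k}\lambda^{2(k-j)}\mathbb E|W(j)|^2\qquad(k\ge0).\tag{5}
$$

**Lemma 1.** For either kind of estimator, (4) is attainable if and only if some rate is attainable.

**Proof.** Clearly (5) implies (4). Conversely, choose $k_0\ge1$ with $\beta_{k_0}\le1/2$. Every $k_0$ steps, restart the estimator and its protocol from the current estimate. Conditioning at the restart times and iterating (4) gives (5) with $\lambda=2^{-1/(2k_0)}$. ∎

From now on, $\Phi$ denotes a full-information estimator satisfying (5). *Prediction* means running (2) from the current estimate with $W=0$. For $\mathcal I\subset\{0,\dots,T-1\}$, the estimator $\Phi^{\mathcal I}$ predicts at the steps in $\mathcal I$ and restarts $\Phi$ on each maximal interval outside $\mathcal I$. It ignores the measurements at the steps in $\mathcal I$.

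**Lemma 2.** Let Assumption 1 hold. There are constants $c_1\ge1$ and $L=2^\kappa\ge1/\lambda$, with $\kappa$ a positive integer, such that the following hold for all $T$ and $\mathcal I$. Along every mode path of positive probability, $\Phi^{\mathcal I}$ satisfies
$$
|e(k)|\le L^k\max\Big\{|e(0)|,\max_{j<k}|W(j)|\Big\}.\tag{6}
$$
The output $\bar y$ of pure prediction satisfies
$$
|y(k)-\bar y(k)|\le L^{k+1}\max\Big\{|e(0)|,\max_{j\le k}|W(j)|\Big\}.\tag{7}
$$
In every scenario, $\Phi^{\mathcal I}$ satisfies
$$
\mathbb E|e(T)|^2\le c_1^{2\#\mathcal I+1}\Big(\lambda^{2T}|e(0)|^2+\sum_{j<T}\mathbb E|W(j)|^2\Big).\tag{8}
$$

**Proof.** Spread the missing mass of each row equally over its unknown entries. The resulting matrix lies in $\mathcal P$ and gives every possible transition a probability of at least some $\pi_*>0$.

Fix a possible path of $k$ transitions. Apply (5) with this matrix and with the deterministic signals realized along the path. On that path, the error of $\Phi$ obeys
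$$
|e(k)|^2\le\pi_*^{-k}c_0(k+1)\max\Big\{|e(0)|,\max_{j<k}|W(j)|\Big\}^2 .
$$
This proves (6) for $\Phi$ when $L$ is large. Assumption 1 gives (6) and (7) for prediction, and (6) is preserved under concatenation.

Finally, $\Phi^{\mathcal I}$ has at most $2\#\mathcal I+1$ pieces, each a run of $\Phi$ or one prediction step. A piece of length $t$ satisfies
$$
\mathbb E|e_{\rm end}|^2\le c_1\Big(\lambda^{2t}\mathbb E|e_{\rm start}|^2+\sum\mathbb E|W(j)|^2\Big),\qquad c_1=\max\{c_0,L^2/\lambda^2\}.
$$
Composing these bounds gives (8). ∎

## 3 Main Results

We first construct a filter for one block of $T$ steps. It measures uncertainty by a weighted sum of entropies over many scales. A transmission reduces uncertainty at all scales, whereas the discarded samples matter, at each scale, only through a band of neighboring scales. If the weights vary slowly enough, the gain covers the loss.

Assumption 1 is in force, $T$ is large, and only mode paths of positive probability are considered. Constants in $O(\cdot)$ depend only on the system, $\mathcal P$ and $\Phi$. Define $g,\iota,q,\theta$ by
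$$
g=(\kappa+1)T,\qquad \iota=2^{-g-T^2},\qquad q=2^{-\theta},\qquad q^{-2g}=1+1/\mathfrak M.\tag{9}
$$
Then $\theta T$ is a constant in $(0,1/4]$, and $(1-q)^{-1}=O(T)$.

**Budgets.** Fix a unit $\Delta>0$ and let $\varepsilon_d=2^{-d}\Delta$. Let $[x]_d$ be $x$ rounded down, coordinatewise, to $\varepsilon_d\mathbb Z$. For a simple random vector $X$, set
$$
\Psi(X)=\sum_{d=0}^{T^2}q^dH([X]_d).
$$
A function $\varphi:\mathbb R^n\to[0,\infty]$ is a *budget* if $\Psi(X)\le\mathsf E\varphi(X)$ for every simple $X$.

**Candidates.** Given a budget, a *candidate* is a tuple $\omega=(x,W(0),\dots,W(T-1))$ with $\varphi(x)<\infty$ and all $|W(k)|\le\iota\Delta$. Under the actual modes and inputs, it generates states $x(k,\omega)$ and outputs $y(k,\omega)$. In Lemmas 3–5 we assume that
$$
\operatorname{diam}\{x(k,\omega):\omega\text{ a candidate}\}\le\varepsilon_g\qquad\text{for }k=0\text{ and }k=T.\tag{10}
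$$
By (7), the candidates' outputs at any step then have diameter at most $2L^T\varepsilon_g\le\Delta$.

**Output grids.** Let $R=2n_yT(T^2+1)+1$. For a shift $s\in\{0,\dots,R-1\}$, let $\langle y\rangle_{d,s}$ be $y$ rounded down, coordinatewise, to the grid
$$
2^g\Delta s/R+2^g\varepsilon_d\mathbb Z .
$$
For fixed $s$ these grids are nested. A vector is *$s$-clear* if, for every $0\le d\le T^2$, each of its coordinates is farther than $2L^T\varepsilon_d$ from the grid of level $d$. We use two facts.

**(G1)** Any $2n_yT$ real numbers are simultaneously $s$-clear for some $s$.

Indeed, $R$ is odd, so the offsets $2^ds/R$ are equally spaced modulo 1. One number at one level excludes an arc of length $2^{2-T}<1/R$, hence at most one shift.

**(G2)** Among candidates for which $y_m(k,\omega)$ is $s$-clear, $[x]_d$ determines $\langle y_m(k,\omega)\rangle_{d,s}$.

Indeed, by (7), the outputs of two candidates with the same $[x]_d$ differ by at most $2L^T\varepsilon_d$.

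**The filter.** Let $\Omega_0$ be the set of candidates. Given $\Omega_k$ and $p_{<k}=p_0+\dots+p_{k-1}$, define the priority of the value $a$ at sensor $m$ by
$$
p_{k,m}(a)=\inf\{\mathsf E\varphi(X)-p_{<k}-\Psi(X)\}.\tag{11}
$$
The infimum is over simple random elements $\omega$ of $\Omega_k$ with $y_m(k,\omega)=a$, and $X=x(0,\omega)$. An empty infimum is $\infty$. These functions are determined by the public record.

Let $o$ be the winner and $p_k=p_{k,o}(y_o(k))$. Put
$$
\Omega_{k+1}=\{\omega\in\Omega_k:\ y_o(k,\omega)=y_o(k),\ \ p_{k,m}(y_m(k,\omega))\le p_k\text{ for all }m\}.\tag{12}
$$
The *spread* of step $k$ is the diameter of $\{y(k,\omega):\omega\in\Omega_{k+1}\}$.

**Lemma 3.** Suppose $\Omega_{k+1}\ne\varnothing$. Then $0\le p_k<\infty$, and every simple random element $\omega$ of $\Omega_{k+1}$ satisfies
$$
\Psi(X)\le\mathsf E\varphi(X)-p_{<k+1}.\tag{13}
$$
For any sensor $m$, if all values of $Y=y_m(k,\omega)$ are $s$-clear, then
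$$
\sum_{d=0}^{T^2}q^dH(\langle Y\rangle_{d,s})\le p_k.\tag{14}
$$
Moreover, if the true data $\omega^*$ form a candidate, then $\omega^*\in\Omega_T$ and $p_{<T}\le\varphi(x(0))$.

**Proof.** The inequality $\Psi(X)\le\mathsf E\varphi(X)-p_{<k}$ holds on $\Omega_0$ for $k=0$, because $\varphi$ is a budget. Suppose that it holds on $\Omega_k$. Then all priorities are nonnegative. Every simple random element of $\Omega_{k+1}$ is admissible in the infimum defining $p_k$. This gives $p_k<\infty$ and (13).

To prove (14), fix $\epsilon>0$. Every value $a$ of $Y$ has $p_{k,m}(a)\le p_k$. Hence there is a simple random element $\omega_a$ of $\Omega_k$, with output $a$ and initial state $X_a$, such that
$$
\Psi(X_a)\ge\mathsf E\varphi(X_a)-p_{<k}-p_k-\epsilon .
$$
Draw $\bar Y$ with the law of $Y$. Given $\bar Y=a$, draw a candidate with the law of $\omega_a$, and call its initial state $\bar X$.

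By (G2), $\langle\bar Y\rangle_{d,s}$ is a function of $[\bar X]_d$ as well as of $\bar Y$. Thus $I([\bar X]_d;\bar Y)\ge H(\langle Y\rangle_{d,s})$. The mixture lies in $\Omega_k$, so
$$
\begin{aligned}
\mathsf E\varphi(\bar X)-p_{<k}\ \ge\ \Psi(\bar X)
&=\sum_a\Pr(Y=a)\Psi(X_a)+\sum_dq^dI([\bar X]_d;\bar Y)\\
&\ge\mathsf E\varphi(\bar X)-p_{<k}-p_k-\epsilon+\sum_dq^dH(\langle Y\rangle_{d,s}).
\end{aligned}
$$
Letting $\epsilon\to0$ gives (14).

The true data pass every test in (12), by the definition of the winner. Applying (13) to the constant element $\omega^*$ gives the last claim. ∎

We next carry the budget to the end of the block. Write $\Phi_T(x';y')$ for the estimate at time $T$ obtained from the initial estimate $x'$ and the measurements $y'$. Let $\ell(\omega)$ be the least integer $\ell\ge-g$ such that
$$
\big|x(T,\omega)-\Phi_T\big([x]_d;\langle y(\cdot,\omega)\rangle_{d+2g,s}\big)\big|\le2^\ell\varepsilon_d
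\quad\text{for all }s\text{ and all }0\le d\le T^2-2g.\tag{15}
$$

**Lemma 4.** One has $|\ell(\omega)|\le g$. In a scenario whose true data always form a candidate,
$$
\mathbb E\,4^{\ell(\omega^*)}\le T^{O(1)}\lambda^{2T}.\tag{16}
$$
There is a constant $c_2$ such that, whenever $\Omega_T\neq\varnothing$, the following function is a budget:
$$
\varphi^+(x')=\inf\{2^{\theta\ell(\omega)}\varphi(x(0,\omega)):\ \omega\in\Omega_T,\ x(T,\omega)=x'\}+c_2T\log T.\tag{17}
$$

**Proof.** Each run of $\Phi$ in (15) has initial error at most $\varepsilon_d$. Its disturbance, including the rounding error, is at most $2^{1-g}\varepsilon_d$. Hence (6) gives $\ell\le g$.

For the true data, this disturbance is nonanticipative. By (5) and $2^{-g}\le\lambda^T$, the left side of (15) has second moment at most $c_0(1+4T)\lambda^{2T}\varepsilon_d^2$. Dividing by $\varepsilon_d^2$ and summing over the polynomially many pairs $(d,s)$ proves (16).

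For the last claim, use (G1) to assign to each $\omega\in\Omega_T$ a shift $s(\omega)$ for which all its outputs are clear. First let $\omega$ be a simple random element of $\Omega_T$ on which $s$ and $\ell$ are constant. Put
$$
X^+=x(T,\omega),\qquad \eta^{k,m}_d=H(\langle y_m(k,\omega)\rangle_{d,s}).
$$
By (15), $[X]_d$ and the outputs rounded at level $d+2g$ leave at most $3^n$ possibilities for $[X^+]_{d-\ell}$. By (G2), $[X]_d$ already determines the outputs rounded at level $d$. Since the grids are nested,
$$
H([X^+]_{d-\ell})\le2n+H([X]_d)+\sum_{k,m}\big(\eta^{k,m}_{d+2g}-\eta^{k,m}_d\big),\qquad0\le d\le T^2-2g.\tag{18}
$$
Shifting the summation index, and then using (9) and (14), gives
$$
\begin{aligned}
\sum_{d=0}^{T^2-2g}q^d\big(\eta^{k,m}_{d+2g}-\eta^{k,m}_d\big)
&\le(q^{-2g}-1)\sum_{d=0}^{T^2}q^d\eta^{k,m}_d+\sum_{d=T^2-2g+1}^{T^2}q^d\eta^{k,m}_d\\
&\le p_k/\mathfrak M+O(1).
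\end{aligned}\tag{19}
$$
The last sum is bounded because $\eta_d^{k,m}\le n_y(d+1)$, while $q^{T^2-2g}$ decays exponentially in $T$.

Inequality (18) covers every level $d'\in[0,T^2]$ of $X^+$, except possibly some with $d'<g$ or $d'>T^2-3g$. By (10), levels of the first kind have entropy at most $n$. Levels of the second kind have entropy at most $n(T^2+1)$ and exponentially small weight. Together they contribute $O(T)$ to $\Psi(X^+)$.

Multiply (18) by $q^{d-\ell}$ and sum. Since $q^{-\ell}=2^{\theta\ell}\le\sqrt2$, (19) and (13) yield
$$
\Psi(X^+)\le2^{\theta\ell}\big(\Psi(X)+p_{<T}\big)+O(T)\le2^{\theta\ell}\,\mathsf E\varphi(X)+O(T).
$$

For a general simple random element of $\Omega_T$, condition on $(s,\ell)$. This lowers each entropy by at most $\log(R(2g+1))$, so
$$
\Psi(X^+)\le\mathsf E\big[2^{\theta\ell(\omega)}\varphi(X)\big]+O(T\log T).
$$
Given a simple random vector on which $\varphi^+$ is finite, choose a nearly minimizing candidate in (17) for each of its values. The last inequality then shows that $\varphi^+$ is a budget. ∎

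We say that $\varphi$ *gives $x$ the radius $U$* if $\varphi(x)\le T^2(U/\Delta)^\theta$.

**Lemma 5.** There is a constant $c_3\ge0$ such that, for every positive integer $\nu$ and every $T\ge T_0(\nu)$, the following hold.

**(a)** For any $x_0$ and any $0<\varrho\le\Delta$, the function
$$
\varphi(x)=T^2\big(2^{c_3T}\max\{|x-x_0|,2^{-\nu T}\Delta\}/\Delta\big)^\theta\quad\text{for }|x-x_0|\le\varrho,\tag{20}
$$
extended by $\infty$ elsewhere, is a budget.

**(b)** Suppose that the true data form a candidate for a budget that gives $x(0)$ a radius $U\ge2^{-\nu T}\Delta$. Then $\varphi^+$ gives $x(T)$ the radius $2^{\ell(\omega^*)+\sqrt T}U$.

**(c)** In the situation of (b), let $0<\delta\le1/2$ and $\Gamma=2^{g+1}(2/\delta)^{1/\theta}$. At most $\delta T$ steps have spread greater than $\Gamma U$.

**Proof.** (a) Let $\rho(x)=\max\{|x-x_0|,2^{-\nu T}\Delta\}$. Let $t(x)\in\{0,\dots,\nu T\}$ be the largest integer with $\varepsilon_{t(x)}\ge\rho(x)$. Given $t(X)=t$, the entropy of $[X]_d$ is at most $n(\max\{d-t,0\}+2)$. Therefore
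$$
\Psi(X)\le\frac{\log(\nu T+1)+2n}{1-q}+\frac{n\,\mathsf Eq^{t(X)}}{(1-q)^2}.
$$
We have $q^{t(x)}\le2(\rho(x)/\Delta)^\theta$. Also $(\rho(x)/\Delta)^\theta\ge2^{-\nu\theta T}$, and this lower bound does not depend on $T$. So for $T\ge T_0(\nu)$, the first term is at most $T^2\mathsf E(\rho(X)/\Delta)^\theta$.

Hence $\Psi(X)\le cT^2\mathsf E(\rho(X)/\Delta)^\theta$, with $c\ge1$ independent of $\nu$ and $T$. Define $c_3$ by $2^{c_3T}=c^{1/\theta}$.

(b) Put $\zeta=(2^{\ell(\omega^*)}U/\Delta)^\theta$, so that $\zeta\ge2^{-\nu\theta T-1}$. By (17), $\varphi^+(x(T))\le T^2\zeta+c_2T\log T$. Since $2^{\theta\sqrt T}-1$ is of order $T^{-1/2}$, this is at most $2^{\theta\sqrt T}T^2\zeta$ for $T\ge T_0(\nu)$.

(c) Choose the integer $d$ with
$$
(2/\delta)^{1/\theta}U\le\varepsilon_d<2(2/\delta)^{1/\theta}U .
$$
Then $d\le\nu T\le T^2-T$. Suppose that step $k$ has spread greater than $\Gamma U>2^g\varepsilon_d$. Spreads are at most $\Delta$, so $d\ge0$.

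Two members of $\Omega_{k+1}$ have outputs at some sensor that differ by more than $2^g\varepsilon_d$. By (G1), both outputs are $s$-clear for some $s$. Their roundings differ at every level $j\ge d$. Applying (14) to the uniform law on these two candidates gives
$$
p_k\ge\sum_{j=d}^{d+T-1}q^j\ge\tfrac12Tq^d\ge(T/\delta)(U/\Delta)^\theta .
$$
By Lemma 3, $p_{<T}\le T^2(U/\Delta)^\theta$. So there are at most $\delta T$ such steps. ∎

The filter needs a unit $\Delta$ suited to the size of the error, which is unknown. The following algorithm finds one. It works in *frames* of $Q$ blocks.

Given $\delta$, choose an integer $c_*$, independent of $T$ and $Q$, such that
$$
J:=2^{c_*T}\ge3L^{2T}2^{c_3T}\Gamma\lambda^{-T}.\tag{21}
$$
This is possible because $g$ and $1/\theta$ are proportional to $T$. Put $\Lambda=J^Q$ and $\nu=9c_*Q$. For large $T$,
$$
\Lambda\ge\max\{2\lambda^{-QT},\,2L^{QT},\,\Gamma,\,2^g\},\qquad2^{\nu T}=\Lambda^9,\qquad\iota\le\Lambda^{-2}.\tag{22}
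$$

**Algorithm 1.** Start each frame from the current estimate, with threshold $\sigma_0=0$ and the filter off. In block $b=0,\dots,Q-1$, proceed as follows.

1. Predict from $\hat x(bT)$. This gives the estimates inside the block and reference outputs $\bar y(k)$.
2. If $|y_m(k)-\bar y_m(k)|>\sigma_b$, give sensor $m$ the priority $2+|y_m(k)-\bar y_m(k)|$. Otherwise give it the priority $\arctan p_{k,m}(y_m(k))$ if the filter is on, and $0$ if it is off.
3. An *alarm* occurs when $|y(k)-\bar y(k)|>\sigma_b$. The packet reveals both the alarm and the value of this deviation. An alarm switches the filter off. If there is no alarm and the filter is on, apply (12), and switch the filter off if no candidate remains.
4. If the filter is still on, take the output of a remaining candidate and clip it coordinatewise to the cube of radius $\sigma_b$ about $\bar y(k)$. Call the result $\tilde y(k)$. If the filter is off, set $\tilde y(k)=\bar y(k)$.
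5. At the end of the block, let $\mathcal I$ consist of the $\lfloor\delta T\rfloor$ steps of largest spread if the filter is on, and let $\mathcal I=\varnothing$ otherwise. Obtain $\hat x((b+1)T)$ by running $\Phi^{\mathcal I}$ from $\hat x(bT)$ on the data $\tilde y$.
6. If there was no alarm, put $\sigma_{b+1}=\sigma_b$. A filter that is on continues with the budget $\varphi^+$.
7. If there was an alarm, put $\sigma_{b+1}=\Lambda^2\mu_b$, where $\mu_b$ is the maximum of $|y(k)-\bar y(k)|$ over the block. Restart the filter with the unit $\Delta=\Lambda^4\sigma_{b+1}$ and the budget (20), taking $x_0=\hat x((b+1)T)$ and $\varrho=\Lambda^2\sigma_{b+1}$.

All choices are made by fixed rules, so this is a priority protocol with a protocol-based estimator.

Condition (10) holds whenever the filter is on. Indeed, after a restart with threshold $\sigma$, the candidates' disturbances are at most $\iota\Delta\le\Lambda^2\sigma$. By (6), for the rest of the frame their states have diameter at most $2L^{QT}\Lambda^2\sigma\le\Lambda^3\sigma\le\varepsilon_g$.

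**Theorem 1.** Let system (2) satisfy Assumption 1, with the information pattern of Section 2.

**(i)** If a full-information estimator has rate $\lambda$, then for every $\lambda'\in(\lambda,1)$ there are a priority protocol and a protocol-based estimator with rate $\lambda'$.

**(ii)** Objective (4) is attainable under some priority protocol if and only if it is attainable with full information. In that case, the infima of the attainable rates are equal.

**Proof.** A full-information estimator can simulate any protocol. So (ii) follows from (i) and Lemma 1.

To prove (i), fix $\lambda<\lambda_1<\lambda'$ and let $H_2$ be the binary entropy function. Choose first $\delta\in(0,1/2]$, then $c_*$ as in (21), and then $Q$, so that
$$
2^{H_2(\delta)}c_1^{2\delta}\lambda^2<\lambda_1^2,\qquad(2^{c_*}/\lambda)^2\lambda_1^Q\le\lambda'^{\,Q}.\tag{23}
$$
Finally take $T$ large and run Algorithm 1. Consider one frame, and write $e_b=|e(bT)|$.

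*Step 1: a crude bound.* By (7), $\mu_b\le L^T\max\{e_b,\max_k|W(k)|\}$. In a block without an alarm, $|\tilde y-y|\le2\sigma_b$. In a block with an alarm, $\sigma_b<\mu_b$, so $|\tilde y-y|\le2\mu_b$. In both cases $|\tilde y-y|\le2\sigma_{b+1}$.

Induction over the $Q$ blocks, using (6), now gives a constant $c_4$, depending on all the chosen parameters, such that
$$
|e(k)|\le c_4\max\Big\{e_0,\max_{j<k}|W(j)|\Big\},\qquad0\le k\le QT.\tag{24}
$$

In Steps 2–4 we assume that $e_0>0$ and that $|W(k)|\le\iota e_0$ throughout the frame.

*Step 2: a bound for the error and the radius.* Call block $b$

- *faint* if $\sigma_{b+1}\le e_0/\Lambda$;
- *tracked* if it has no alarm and $\sigma_b>e_0/\Lambda$;
- *exceptional* if it has an alarm and $\sigma_{b+1}>e_0/\Lambda$.

Every block is of exactly one kind. Set $V_0=e_0$ and
$$
V_{b+1}=\begin{cases}
\max\{\lambda^TV_b,\ e_{b+1}\}&\text{if block }b\text{ is faint},\\
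\max\{\lambda^TV_b,\ e_{b+1},\ 2^{\ell_b+\sqrt T}V_b\}&\text{if it is tracked},\\
JV_b&\text{if it is exceptional}.
\end{cases}
$$
Here $\ell_b$ is the integer (15) for the true data of the block. We prove by induction that
$$
e_b\le V_b,\qquad\lambda^{bT}e_0\le V_b\le J^be_0,\qquad\sigma_b\le\Lambda^3e_0,\tag{25}
$$
together with the following statement.

**(R)** If $\sigma_b>e_0/\Lambda$, the filter is on at the start of block $b$ and gives $x(bT)$ the radius $U_b=\lambda^TV_b/\Gamma$.

Both hold for $b=0$. Assume them for some $b<Q$. By (22), $|W(k)|\le\lambda^{QT}e_0\le\lambda^TV_b$. Hence
$$
\mu_b\le L^TV_b\le\Lambda e_0,\tag{26}
$$
and so $\sigma_{b+1}\le\Lambda^3e_0$.

A threshold in $(e_0/\Lambda,\Lambda^3e_0]$ has a unit $\Delta\in(\Lambda^3e_0,\Lambda^7e_0]$. For such a unit,
$$
|W(k)|\le\iota\Delta,\qquad2^{-\nu T}\Delta\le\Lambda^{-2}e_0\le U_b\le V_b.\tag{27}
$$

Suppose first that the block is not exceptional. We claim that
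$$
|\tilde y(k)-y(k)|\le\lambda^TV_b\qquad\text{at every step outside }\mathcal I.\tag{28}
$$
In a faint block, the left side is at most $2e_0/\Lambda\le\lambda^{QT}e_0\le\lambda^TV_b$.

In a tracked block, the true data form a candidate by (R) and (27). By Lemma 3, they remain a candidate and the filter stays on. By Lemma 5(c), every step outside $\mathcal I$ has spread at most $\Gamma U_b=\lambda^TV_b$. Clipping to a cube that contains $y(k)$ does not increase the distance to $y(k)$. This proves (28).

Now (6) gives $e_{b+1}\le2L^TV_b$. Together with $\ell_b\le g$ and (21), this shows $V_{b+1}\le JV_b$, and (25) follows. After a faint block, (R) is vacuous. After a tracked block, it follows from Lemma 5(b).

Suppose next that the block is exceptional. Then $|\tilde y-y|\le2\mu_b\le2L^TV_b$, so $e_{b+1}\le3L^{2T}V_b\le V_{b+1}$, and (25) follows. The true state lies in the domain of the new budget, because $e_{b+1}\le\Lambda e_0<\Lambda^2\sigma_{b+1}$. By (20) and (27), this budget gives it the radius $2^{c_3T}\cdot3L^{2T}V_b$. By (21), that is at most $U_{b+1}$. The induction is complete.

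*Step 3: at most two blocks are exceptional.* The thresholds never decrease within a frame. After the first exceptional block, the threshold exceeds $e_0/\Lambda$. After the second, it exceeds $\Lambda e_0$. By (26), no further alarm occurs.

*Step 4: mean-square contraction.* Put $a_b=\lambda^T$ if block $b$ is exceptional, and $a_b=V_{b+1}/V_b$ otherwise. Condition on $\mathcal F_{bT}$, which determines $V_b$, $\sigma_b$ and the current budget.

Define $y'(k)=\tilde y(k)$ if $|\tilde y(k)-y(k)|\le\lambda^TV_b$, and $y'(k)=y(k)$ otherwise. These data correspond to a nonanticipative disturbance of size at most $2\lambda^TV_b$. On a block that is not exceptional, (28) shows that $\Phi^{\mathcal I}$ returns the same estimate from $y'$ as from $\tilde y$.

The set $\mathcal I$ depends on the whole block. We therefore bound its squared error by the sum of the squared errors over all fixed sets of size at most $\delta T$. There are at most $2^{H_2(\delta)T}$ of them, and (8) applies to each. This gives
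$$
\mathbb E\big[e_{b+1}^2\mathbf 1_{\{\text{not exceptional}\}}\mid\mathcal F_{bT}\big]\le2^{H_2(\delta)T}c_1^{2\delta T+1}(1+4T)\lambda^{2T}V_b^2 .
$$
On the $\mathcal F_{bT}$-measurable event $\{\sigma_b>e_0/\Lambda\}$, (16) applies by (R) and (27). Hence, by (23), for large $T$,
$$
\mathbb E[a_b^2\mid\mathcal F_{bT}]\le\Big(1+2^{H_2(\delta)T}c_1^{2\delta T+1}(1+4T)+4^{\sqrt T}T^{O(1)}\Big)\lambda^{2T}\le\lambda_1^{2T}.
$$
By Step 3, $e_Q\le V_Q\le(J\lambda^{-T})^2e_0\prod_{b<Q}a_b$. Successive conditioning and (23) give
$$
\mathbb Ee_Q^2\le(2^{c_*}/\lambda)^{4T}\lambda_1^{2QT}e_0^2\le\lambda'^{\,2QT}e_0^2.\tag{29}
$$

*Step 5: arbitrary disturbances.* Let $e_0>0$, and replace $W(k)$ by zero whenever $|W(k)|>\iota e_0$. The new disturbance is nonanticipative, so (29) holds for it.

On paths where nothing was replaced, the two runs coincide. On every other path, $e_0<\iota^{-1}\max_k|W(k)|$, and (24) bounds the original run. Thus
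$$
\mathbb E|e(QT)|^2\le\lambda'^{\,2QT}|e(0)|^2+(c_4/\iota)^2\sum_{k<QT}\mathbb E|W(k)|^2 .
$$
For $e_0=0$, this follows directly from (24). Iterating over frames, and using (24) inside each frame, gives (5) with rate $\lambda'$. ∎

Theorem 1 allows the estimator to be designed without reference to the channel. The next statement combines it with the standard delay functional, also used in [1], and the vertex description of $\mathcal P$ from [12].

**Corollary 1.** In (1), suppose that $\|f(a)-f(a')\|\le l_f\|a-a'\|$ for all $a,a'$. Suppose there are matrices $P_i>0$, $Z>0$, $K_i$ and scalars $\rho_{1i},\rho_{2i}>0$ such that, for all $i\in S$ and $j\in S^i_{\mathcal{UK}}$,
$$
\Theta_i^\top\bar P_{ij}\Theta_i+\operatorname{diag}\{-P_i+(1+\tau_2-\tau_1)Z+\rho_{1i}l_f^2I,\ -Z+\rho_{2i}l_f^2I,\ -\rho_{1i}I,\ -\rho_{2i}I\}<0,
$$
where
$$
\Theta_i=[A_i-K_iE_i\ \ \ 0\ \ \ B_i\ \ \ C_i],\qquad
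\bar P_{ij}=\sum_{l\in S^i_{\mathcal K}}\pi_{il}P_l+\Big(1-\sum_{l\in S^i_{\mathcal K}}\pi_{il}\Big)P_j .
$$
For a fully known row, impose the inequality once, without the last term. Then (4) is attainable under a priority protocol, for every division of $y$ among sensors.

**Proof.** Use the full-information estimator that copies the undisturbed network and adds $K_{r_k}(y-E_{r_k}\hat x)$. For its error, put
$$
\mathcal V(k)=e(k)^\top P_{r_k}e(k)+\sum_{j=k-\tau(k)}^{k-1}e(j)^\top Ze(j)+\sum_{l=k-\tau_2+1}^{k-\tau_1}\sum_{j=l}^{k-1}e(j)^\top Ze(j).
$$
The increment of the last two terms is at most
$$
(1+\tau_2-\tau_1)e(k)^\top Ze(k)-e(k-\tau(k))^\top Ze(k-\tau(k)).
$$
For every matrix in $\mathcal P$, the sum $\sum_l\pi_{il}P_l$ is a convex combination of the $\bar P_{ij}$. The strict matrix inequalities, the Lipschitz bound and Young's inequality therefore give $\epsilon,c>0$ with
$$
\mathbb E[\mathcal V(k+1)\mid\mathcal F_k]\le\mathcal V(k)-(\tau_2+1)\epsilon\|e(k)\|^2+c\|W(k)\|^2 .
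$$
Add $\epsilon\sum_{j=1}^{\tau_2}(\tau_2+1-j)\|e(k-j)\|^2$ to $\mathcal V$. The new functional is equivalent to the squared norm of the stacked error. Its expected increment is at most $-\epsilon$ times that squared norm, plus $c\|W(k)\|^2$. So (5) holds for some rate, and Theorem 1 applies. ∎

**Remark 1.** A control input computed from $r_k$ and $\hat x(k)$ is nonanticipative. The error bound of Theorem 1 therefore remains valid in closed loop.

**Remark 2.** Theorem 1 preserves the finiteness of $\gamma$, but not its value. The blocks may be very long, and (11) is an optimization over probability laws. Particular networks can admit much simpler protocols, as the next section shows.

## 4 A Numerical Example

The following network has one mode, eight neurons and two scalar sensors. Let
$$
G=\begin{pmatrix}1&0&1&1&1&1&2&2\\0&1&1&-1&2&-2&1&-1\end{pmatrix}^{\!\top},\qquad
\Upsilon=\begin{pmatrix}2&2&-\frac32&-\frac32&1&-1&-1&1\\[2pt]2&2&-\frac32&-\frac32&-1&1&1&-1\end{pmatrix}.
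$$
In (1), take $f(x)=\max\{x,0\}$ coordinatewise, $A=-3G\Upsilon$, $B=6G\Upsilon$, $C=0$ and $D=I$, and measure the first two neurons. With $\operatorname{abs}$ denoting coordinatewise absolute value, the network is
$$
x(k+1)=3G\Upsilon\operatorname{abs}(x(k))+w(k),\qquad y_m(k)=x_m(k)+v_m(k),\quad m=1,2.\tag{30}
$$

A function on $\mathbb R$ is *quasi-convex* if its maximum on every closed bounded interval is attained at an endpoint. Constant priorities are quasi-convex. So are weighted squared deviations, however the nonnegative weights and the reference values depend on the public record.

**Theorem 2.** The following hold for network (30).

**(i)** Consider any protocol with quasi-convex priorities and any protocol-based estimator. For every $k\ge0$, there is a scenario with $x(0)=\hat x(0)=0$, whose only disturbance is a pulse $|w(0)|\le3$, such that
$$
|e(k+1)|\ge3^k .
$$
If the protocol and the estimator may also use a random seed independent of the pulse, some such pulse gives a mean-square error of at least $(9/4)^k$. In both cases the $L_2$-$L_\infty$ gain is infinite.

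**(ii)** There is a priority protocol of period three with an estimator that attains every rate.

**Proof.** Let $\partial=\{\xi\in\mathbb R^2:|\xi|=1\}$ be the boundary of the unit square. Let $\psi:\mathbb R/8\mathbb Z\to\partial$ be its counterclockwise arc-length parametrization with $\psi(0)=(1,1)$. Then
$$
\Upsilon\operatorname{abs}(G\psi(t))=\psi(4t).
$$
Indeed, both sides have period 4 and are affine between consecutive multiples of $1/2$. Substitution shows that they agree at $t=0,\frac12,\dots,\frac72$.

Hence, without disturbances, a state $x=G\xi$ has output $y=\xi$, and $\xi$ evolves by
$$
\varrho\,\psi(t)\longmapsto3\varrho\,\psi(4t).
$$
The uniform law on any one side of $\varrho\partial$ is mapped to the uniform law on all of $3\varrho\partial$.

(i) Fix the seed, if there is one. Suppose that the output lies on $\varrho\partial$. Among the four numbers $\chi_m(\pm\varrho)$, choose a largest, favoring $m=1$ in a tie. Say that it is $\chi_m(a)$.

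By quasi-convexity, sensor $m$ wins at every point of the side $\{\xi_m=a\}$. All points of this side produce the same packet $(m,a)$. Call it the *blind side*.

Take $w(0)=G\xi$ with $\xi$ uniform on $\partial$, so that $|w(0)|\le3$. By induction, with probability $4^{-k}$ the output lies on the blind side at each of the times $1,\dots,k$. On this event, all packets up to time $k$ are fixed, and the output at time $k+1$ is uniform on $3^k\partial$.

This law is symmetric about the origin. Its mean-square distance from any fixed estimate is therefore at least $9^k$. This proves the first claim. Averaging over the seed and the pulse gives a mean-square error of at least $(9/4)^k$, so some pulse attains that bound.

(ii) At times $k\equiv0\pmod3$, use the priorities $|y_m|$. At time $k+1$, use the priorities $-|y_m|$. At time $k+2$, select sensor 1. Let $a$ and $b$ be the magnitudes of the first two received values, and let $c$ be the third value.

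Suppose first that there are no disturbances and that $k\ge3$, so that $x(k)=G\xi(k)$. Adding the rows of $\Upsilon$ gives
$$
\xi_1(j+1)+\xi_2(j+1)=12\min_m|\xi_m(j)|-6\max_m|\xi_m(j)| .
$$
At time $k+1$ the minimum is $b$ and the maximum is $3a$. Therefore
$$
x(k+2)=G\,(c,\ 12b-18a-c)^\top .
$$
Use this formula, followed by prediction until the next period is complete.

With disturbances, $x(k)$ is within $|w(k-1)|$ of the range of $G$, and $a,b,c$ are Lipschitz functions of $x(k)$ and the disturbances. The error of the formula is thus at most a constant times $\max_{k-1\le j\le k+2}|W(j)|$. After finitely many steps, the estimation error is bounded by a constant times a fixed number of recent disturbances. So (5) holds for every $\lambda\in(0,1)$. ∎

The second step of this protocol transmits the *smallest* measurement, which quasi-convex priorities cannot do along the whole boundary of the square. In this network, once the size of the state is known, the largest deviation says nothing about the next state.

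## 5 Conclusions

For globally Lipschitz Markovian jumping systems with known modes and delays on a broadcast channel, one current sensor sample per step is enough for robust mean-square estimation whenever all the samples are enough. The infimal convergence rate is unchanged, and no additional knowledge of the transition probabilities is needed. The priorities must be allowed to go beyond WTOD, since every quasi-convex rule fails on an eight-neuron network. The smallest $L_2$-$L_\infty$ gain attainable under scheduling, and the cost of computing suitable priorities, are not determined here.
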